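# Sharp Thresholds for Extracting Stochastic Block Models from Gaussian Mixture Data in Two Degree Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell expression matrices are routinely turned into networks, which are then analyzed as stochastic block models (SBMs). We ask when any rule can make this description true in total variation, with the unknown cell types as the communities. We model $n$ cells and $d$ genes by a Gaussian mixture with identity covariance, a fixed number $K$ of nearly balanced types, and unknown well-conditioned means of separation $s$. The target is the planted partition SBM with prescribed edge probabilities $p>q$.

For every $d\ge K$ we find the sharp threshold for $r^2=s^2/(s+Kd/n)$ in two regimes. i) If $nq(1-q)$ exceeds a fixed power of $\log n$ and $\nu^2=n(p-q)^2/(Kq(1-q))$ diverges, the threshold is $\min(\nu^2,4\log n)$. ii) If $1\le np=o(\log n)$ and $p/q$ tends to a constant greater than one, the threshold is
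$$\frac{K-1}{2K}\,\frac{\log^2(p/q)\,\log n}{\log^2(\log n/(np))}.$$
Above each threshold, a polynomial-time rule succeeds without knowing $K$ or the means. Below it, every rule has worst-case error tending to one. Thus an SBM can be extracted even when the types cannot be recovered exactly. A bounded-degree target, however uninformative, requires $r^2$ of order $\log n/(\log\log n)^2$.

## 1 Introduction

### 1.1 Motivation

A network analysis of single-cell RNA sequencing (scRNA-seq) data has three stages: i) preprocessing a cell-by-gene matrix, ii) converting it into a graph, and iii) counting and finding the communities of the graph. Guarantees for the third stage usually assume an SBM. Whether they apply is decided in the second stage.

Jha, Li and Barnett (2025) [10] made this stage explicit, as the problem of *extracting* an SBM from expression data. They threshold the correlations between cells, tune the construction by an SBM likelihood, and then test sequentially whether each block is an Erdős–Rényi graph. Their theory concerns the last step, and the law of the extracted graph is left open.

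There is a real difficulty here. Edges computed from the same cell share its noise. Even for pure Gaussian noise, a thresholded graph of fixed density is far from Erdős–Rényi when $d\ll n^3$; see Bubeck et al. (2016) [5]. Sampling a fresh SBM from estimated labels gives the wrong communities as soon as one label is wrong. We therefore ask which SBMs can be extracted by any rule at all.

### 1.2 Stochastic Block Models

The SBM goes back to Holland et al. (1983) [8]. For balanced planted partitions with $p-q=o(q(1-q))$ and $\nu\to\infty$, the optimal misclassification rate is $\exp(-(1+o(1))\nu^2/4)$; see Zhang and Zhou (2016) [19]. For two-component Gaussian mixtures, Ndaoud (2022) [17] found the same exponent with $r$ in place of $\nu$. Chen and Yang (2021) [6] located exact recovery for $K$ components at $r^2=4\log n$. These results compare one risk in the two models. They do not convert one kind of data into the other.

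### 1.3 Extracting Networks from Expression Data

Related work falls into three groups: i) analyses of a given graph construction, ii) comparisons of information, and iii) reductions in total variation.

In the first group, Li and Schramm (2023) [13] study spectral clustering on the graph of thresholded inner products of a Gaussian mixture, and keep the dependence between its edges. In the second, Deshpande, Abbe and Montanari (2017) [7] express the mutual information per node of a two-block SBM through a scalar Gaussian channel.

The third group is the closest. Brennan and Bresler (2020) [2] produce dense two-block SBMs from planted dense subgraphs. Lou, Bresler and Pananjady (2024, 2025) [14, 15] change the noise distribution of a model while preserving its unknown parameter. Bresler and Harbuzova (2025) [4] map the sparse spiked covariance model to the spiked Wigner model. They remove Wishart dependence, for a rank-one signal and a Gaussian target, and track signal strength on the polynomial scale. To our knowledge, no sharp threshold was known for producing an SBM from a mixture.

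Under the assumptions of Section 2.1, we contribute the following.

i) Above polylogarithmic degree, we extract an SBM whose misclassification exponent is arbitrarily close to that of the data.

ii) Below logarithmic degree, at a fixed out-in ratio $q/p$, we find a much larger threshold, governed by the nodes of highest degree.

iii) We prove matching lower bounds for all rules in both regimes.

iv) Above polylogarithmic degree, for known means and class sizes, we give an explicit sufficient condition that covers bounded signal and general positive semidefinite connectivity.

*Organization of the Paper.* Section 2 sets up the problem and describes the procedure. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement that follows.

## 2 Preliminaries

### 2.1 The Mixture and the Stochastic Block Model

Fix $K\ge2$. We identify the label $z_i$ of cell $i$ with a standard basis vector of $\mathbb R^K$. Let $Z$ have rows $z_i$, and let $N=\sum_i z_i$ be the vector of class sizes. We observe
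$$X=Z\Theta+G\in\mathbb R^{n\times d},\qquad d\ge K,$$
where $G$ has independent standard normal entries. Fix $C_1>1$ and a sequence $\eta_n\to0$ with $\eta_n\sqrt n\to\infty$. We assume:

- **A1 (Balancedness).** $\max_a|N_a/n-1/K|\le\eta_n$.
- **A2 (Separation).** $s|w|^2\le|\Theta^\top w|^2\le C_1s|w|^2$ for all $w\perp\mathbf 1$.

Put $r^2=s^2/(s+Kd/n)$. In $\mathrm{SBM}_z(p,q)$, edges are independent, with probability $p$ inside classes and $q<p$ between them.

**Definition 2.1.** An *extraction rule* $\Phi$ is a randomized map from $X$ to a graph on the $n$ cells. Its error is
$$e(\Phi)=\sup_{z,\Theta}\ \mathrm{TV}\big(\Phi(X),\mathrm{SBM}_z(p,q)\big),$$
where the supremum is over A1 and A2.

We consider two regimes, each with a threshold $T$. Here $C_0$ is a sufficiently large absolute constant.

- **R1.** $nq(1-q)\ge(\log n)^{C_0}$ and $\nu^2:=\dfrac{n(p-q)^2}{Kq(1-q)}\to\infty$. Put $T=\min(\nu^2,4\log n)$.
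- **R2.** $1\le np=o(\log n)$, and $p/q$ has a limit in $(1,\infty)$. Put $T=\dfrac{K-1}{2K}\,\dfrac{\log^2(p/q)\,\log n}{\log^2(\log n/(np))}$.

Running times are polynomial in $n$ and $d$. We treat real arithmetic, standard random sampling, eigendecomposition and Gaussian integration in fixed dimension as exact.

### 2.2 Main Idea

By *markers of precision* $\Lambda$ we mean independent vectors $x_i\sim\mathcal N(z_i,\Lambda^{-1})$, with $\Lambda$ known. We first compress $X$ into markers of precision nearly $r^2I$.

In R1 we start from an Erdős–Rényi graph and evolve it together with the markers. Edges are redrawn in favor of pairs with similar markers, which would make the graph depend on the marker noise. We cancel that dependence by adding noise to the markers, with a covariance built from the current adjacency matrix. The main task is to show that this covariance is positive definite.

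In R2 each cell emits half-edges carrying noisy copies of its label. We match half-edges at random and keep an edge when its two copies agree. A node of high degree needs many copies, so high degrees are assigned to the cells whose markers are most decisive. The lower bound shows that the demand made by these nodes cannot be avoided.

### 2.3 Norm of a Centered Adjacency Matrix

We borrow the following bound from Latała, van Handel and Youssef (2018) [11, Section 4].

**Theorem 2.2.** Let $H$ be an $n\times n$ symmetric matrix with independent centered entries on and above the diagonal. Suppose $|H_{ij}|\le b$ and $\max_i\sum_j\mathbb EH_{ij}^2\le\sigma^2$. For every $\eta>0$ there is $c_\eta>0$ such that
$$\mathbb P\big(\|H\|\ge(2+\eta)\sigma+t\big)\le ne^{-c_\eta t^2/b^2},\qquad t\ge0.$$

### 2.4 Extraction Procedure

**Algorithm 1.** The input is $X,p,q,\epsilon$.

1. Estimate $K$ and compute $T$.
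2. Convert $X$ into markers of precision $(1+\epsilon/2)TI$ (Section S2).
3. In R1 with $T=4\log n$, read each label from the largest coordinate of its marker, and sample the SBM.
4. In R1 with $T<4\log n$, estimate the class sizes and run the joint evolution (Sections S3 and S5).
5. In R2, run the half-edge construction (Section S4).

## 3 Main Results

Throughout, $\epsilon\in(0,1)$ is fixed and $n\to\infty$.

### 3.1 Extraction

**Theorem 3.1 (Extraction).** Assume A1, A2, and R1 or R2. If $r^2\ge(1+\epsilon)T$, then Algorithm 1 runs in polynomial time and has $e(\Phi)\to0$. It is not given $K$, $s$ or $\Theta$.

Consequently, a test calibrated on $\mathrm{SBM}_z(p,q)$ keeps its asymptotic level and power on the extracted graph. The theorem applies below the exact recovery threshold $r^2=4\log n$. It rests on the next three results.

**Proposition 3.2 (Markers).** Assume A1, A2 and $r\to\infty$, and let $0<\lambda\le(1-\epsilon)r^2$ be given. A polynomial-time rule converts $X$ into markers of precision $\lambda I$, up to a random renaming of the classes, with total variation error $o(1)$ uniformly in $z$ and $\Theta$.

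**Theorem 3.3 (General connectivity).** Fix $\delta>0$. Suppose $D=n\rho(1-\rho)\ge(\log n)^{C_0}$, and put $\tau=\sqrt{\rho(1-\rho)/n}$. Let $M\succeq0$ be a $K\times K$ matrix with $\|M\|\le\log n$. Let $\hat N\in[0,n]^K$ be given, put $\Pi=\mathrm{diag}(\hat N/n)$, and suppose
$$\Lambda\succeq M\Pi M+2M+\delta(1+\|M\|)I.\tag{1}$$
A polynomial-time rule converts markers of precision $\Lambda$ into the SBM with edge probabilities $\rho+\tau z_i^\top Mz_j$. For every $z$ with $|N-\hat N|\le n^{2/3}$, its total variation error is at most
$$C_{K,\delta}\left(\frac{|(M\circ M)(N-\hat N)|}{\sqrt n}+\frac1n\right),$$
where $\circ$ is the entrywise product.

The signal in Theorem 3.3 may be bounded. For example, suppose we see one gene, $y_i=\sqrt\lambda\,\sigma_i+g_i$, where $g_i$ is standard normal, $\sigma_i=\pm1$ and $|\sum_i\sigma_i|\le n^{2/3}$. Append an independent $\mathcal N(1,1)$ coordinate. With $v=(1,-1)^\top$, this gives markers of precision $\lambda vv^\top+\mathbf 1\mathbf 1^\top$. Take $M=\mu vv^\top$ and $\hat N=(n/2,n/2)$, so that $(M\circ M)(N-\hat N)=0$. For constants $\mu>0$ and $\lambda>\mu^2+2\mu$, we obtain the SBM with probabilities $\rho+\mu\tau\sigma_i\sigma_j$. Yet every classifier based on $y$ errs on a positive fraction of the cells.

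**Theorem 3.4 (Sparse targets).** In R2, a polynomial-time rule converts markers of precision $(1+\epsilon)TI$ into $\mathrm{SBM}_z(p,q)$, with total variation error $o(1)$ uniformly in $z$.

### 3.2 Impossibility

**Theorem 3.5 (Lower bound).** Assume A1, A2, and R1 or R2. If $r^2\le(1-\epsilon)T$, then $e(\Phi)\to1$ for every sequence of extraction rules. This holds even for rules that know $K$ and $s$ and have unlimited running time.

Theorems 3.1 and 3.5 have the following special case.

**Corollary 3.6 (Bounded degree).** Assume A1 and A2, and let $p=a/n$, $q=b/n$ with fixed $a>b>0$ and $a\ge1$. The sharp extraction threshold for $r^2$ is
$$\frac{K-1}{2K}\,\log^2(a/b)\,\frac{\log n}{(\log\log n)^2}.$$

For $K=2$ and $(a-b)^2<2(a+b)$, no estimator based on this graph correlates with the labels; see Mossel, Neeman and Sly (2015) [16]. Producing the graph nevertheless requires data that identify all but a vanishing fraction of them.

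### 3.3 Comparisons

#### 3.3.1 Methodological Comparison

In correlation thresholding, an edge is determined by two rows of $X$ once the threshold is fixed. Our rules are randomized and act on all cells jointly.

Several ingredients come from earlier work. The covariance in Section S3 is suggested by the Gaussian decomposition of Ising measures used by Bauerschmidt and Bodineau (2019) [1]. Exchanging a score-dependent drift for a diffusion is familiar from Song et al. (2021) [18]. Gaussian splitting is standard in reductions [3], the moment estimator follows Hsu and Kakade (2013) [9], and the use of a Gaussian prior in the lower bound follows [17].

#### 3.3.2 Theoretical Comparisons

Compared with [4], our target is a binary graph with $K$ communities, the dimension is unrestricted, and the leading constant is optimal. The sparse spikes of [4] are outside our scope. Theorem 3.5 applies to every construction, including likelihood-tuned thresholding [10] and nearest-neighbor graphs.

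In R1 the threshold agrees with a comparison of the error exponents in Section 1.2. In R2 the graph's error exponent is $O(np)=o(T)$, so such a comparison gives the wrong order.

## 4 Discussion

For the Gaussian mixture studied here, the degree of the target determines the price of extraction. In R1 essentially all of the error exponent can be retained. In R2 a few nodes of high degree make extraction much more expensive. This obstruction concerns total variation, and it does not exclude weaker approximations.

We do not determine the threshold for degrees between R1 and R2, or for sublogarithmic degrees with $p/q\to1$. Growing $K$, count noise and degree-corrected targets are also not covered. The polynomial running time in R1 has high degree, and we report no numerical experiments. Finally, Algorithm 1 finds $K$ in its first step, so it is not meant as a better estimator of $K$. It shows when the SBM assumption behind such estimators can be met.

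## Supplement

Auxiliary notation is local to each section. The symbol $\tilde O$ hides an absolute power of $\log n$. *With overwhelming probability* means with probability $1-O(n^{-C})$ for every $C$.

### S1 Two Elementary Facts

*Splitting.* Let $Y$ have standard Gaussian noise, and let $G'$ be fresh standard Gaussian noise. Then $\sqrt\alpha\,Y+\sqrt{1-\alpha}\,G'$ and $\sqrt{1-\alpha}\,Y-\sqrt\alpha\,G'$ are independent and have standard noise. Their means are those of $Y$ multiplied by $\sqrt\alpha$ and $\sqrt{1-\alpha}$. We call $\alpha$ and $1-\alpha$ the *shares*.

**Lemma S1.** Let $y_i=b_{z_i}+g_i$ in a fixed dimension, with independent standard noise. Suppose the $b_a$ are at least $R\to\infty$ apart, and we know vectors $\tilde b_a$ with $|\tilde b_a-b_a|\le\Delta\le1$. From $y_i$ we can compute $L_i\in\mathbb R^K$ such that
$$\mathbb E|L_i-z_i|^2\le e^{-cR^2},\qquad|\mathbb EL_i-z_i|\le\Delta e^{-cR^2}.$$

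*Proof.* Let $\xi_i$ be the indicator vector of the $\tilde b_a$ nearest to $y_i$. Let $Q_{ab}$ be the probability that $\tilde b_a+g$ is nearest to $\tilde b_b$. Then $Q=I+O(e^{-cR^2})$. Take $L_i=Q^{-\top}\xi_i$. This satisfies the first bound, and it is unbiased when $b=\tilde b$. By Cauchy–Schwarz, the derivative of a Gaussian probability along a unit shift of the mean is at most the square root of that probability. Applying this to the wrong decisions gives the second bound. ∎

### S2 Proof of Proposition 3.2

Put $\alpha=\epsilon/10$, and split $X$ into $X'$ and $X''$ with shares $\alpha$ and $1-\alpha$. Since $r\to\infty$, we have $s\to\infty$ and $s^2\gg d/n$.

**Step 1: preliminary labels.** Let $J$ be the centering projection on $\mathbb R^n$. Standard Gaussian norm bounds give
$$J(X'X'^\top-dI)J=\alpha JZ\Theta\Theta^\top Z^\top J+O_P(n\sqrt s+\sqrt{nd}+n)$$
in operator norm. The error is $o_P(ns)$. The first term has $K-1$ nonzero eigenvalues, all of order $ns$. The $K$th singular value of $JX'$ is at most the norm of the noise, which is at most $\sqrt d+2\sqrt n$ with probability tending to one. Hence, with probability tending to one, exactly $K-1$ eigenvalues exceed $5(\sqrt{nd}+n)$. This finds $K$.

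The rows of the population eigenvector matrix are constant on classes, and distinct rows are at distance of order $n^{-1/2}$. By the Davis–Kahan theorem, the sample eigenvectors differ from them by $o_P(1)$ in Frobenius norm, up to rotation. Constant-factor approximate $K$-means therefore mislabels $o_P(n)$ cells, as in Lei and Rinaldo (2015) [12].

Condition on $X'$, and rename the true classes to match the estimate $\hat Z$. Put
$$R=(\hat Z^\top\hat Z)^{-1}\hat Z^\top,\qquad H=\hat ZR,\qquad F=RZ.$$
Then $H$ is an orthogonal projection of rank $K$. Also $F\mathbf 1=\mathbf 1$, $F=I+o_P(1)$, and
$$\|(I-H)Z\|_F\le\|Z-\hat Z\|_F=o_P(\sqrt n).\tag{2}$$

**Step 2: reducing the dimension.** Let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$. Put $\Theta_0=\sqrt{1-\alpha}\,O^\top\Theta$ and $\Sigma=\Theta_0\Theta_0^\top$. Then
$$\Psi:=O^\top RX''=(O^\top FO)\Theta_0+E.$$
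The columns of $E$ are independent $\mathcal N(0,\Omega)$, where $\Omega=O^\top(\hat Z^\top\hat Z)^{-1}O=(K/n)(I+o_P(1))$ is known. Second moments give
$$\Theta_0E^\top=O_P(\sqrt{s/n}),\qquad EE^\top-d\Omega=O_P(\sqrt d/n).\tag{3}$$
Define
$$U=\Psi^\top(\Psi\Psi^\top)^{-1/2},\qquad B_0=O\Theta_0U,\qquad\hat B=O(\Psi\Psi^\top-d\Omega)(\Psi\Psi^\top)^{-1/2}.$$
By (3), $\Psi\Psi^\top=\Sigma+(Kd/n)I+o_P(s+d/n)$. Therefore
$$O^\top B_0=\Sigma\big(\Sigma+(Kd/n)I\big)^{-1/2}+o_P(r).$$
Its singular values lie between $(1-\alpha-o_P(1))r$ and $(C_1+o_P(1))r$. By (3) again,
$$\Delta:=\hat B-OO^\top FB_0=O(E\Psi^\top-d\Omega)(\Psi\Psi^\top)^{-1/2}$$
has norm $O_P(n^{-1/2})$.

With fresh noise $G'$, form $Y=(I-H)X''U+\hat Z\hat B+HG'$. The matrices $HX''$ and $(I-H)X''$ are independent, and $Z\mathbf 1=\hat Z\mathbf 1$. Hence, given $HX''$,
$$Y=ZB+(\hat Z-Z)\Delta+\text{standard noise},\qquad B:=\hat B+(I-F)B_0.$$
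By (2), the middle term has Frobenius norm $o_P(1)$. Dropping it costs $o(1)$ in total variation.

Append to each row an independent $\mathcal N(\|\hat B\|,1)$ coordinate, and extend $B$ and $\hat B$ accordingly. Both are now $K\times K$, and $B=\hat B+o_P(r)$. With probability tending to one, their singular values lie in $[(1-2\alpha)r,Cr]$.

**Step 3: estimating the means.** Split $Y$ into $Y_1,Y_2,Y_3$ with shares $\alpha,\alpha,1-2\alpha$. Let $v=\hat B^{-1}(1,\dots,K)^\top$. The rows $b_a$ of $B$ satisfy $\langle b_a,v\rangle=a+o_P(1)$, and $|v|=O_P(1/r)$. Averages of second and third Hermite polynomials of the rows of $Y_1$ give unbiased estimates of
$$S_2=B^\top\mathrm{diag}(N/n)B,\qquad S_3=B^\top\mathrm{diag}(N/n)\,\mathrm{diag}(Bv)B,$$
with errors $O_P(r/\sqrt n)$. Thus $S_3S_2^{-1}=B^\top\mathrm{diag}(Bv)B^{-\top}$ is estimated within $O_P(1/(r\sqrt n))$.

This matrix has separated eigenvalues $\langle b_a,v\rangle$ and well-conditioned eigenvectors $b_a$. Each eigenvalue fixes the scale of its eigenvector. Perturbation of simple eigenvalues therefore gives an estimate $\tilde B=B+O_P(n^{-1/2})$.

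**Step 4: removing the estimation error.** Condition also on $Y_1$. Apply Lemma S1 to $Y_2$, and let $L$ have rows $L_i$. The rows are independent and $H$ has rank $K$, so $\|H(L-Z)\|_F=O_P(e^{-cr^2})$. With $\beta=\sqrt{1-2\alpha}$ and fresh noise $G''$, form
$$(I-H)Y_3+H(\beta L\tilde B+G'').$$
Given $Y_2$, this has standard noise and mean
$$\beta Z\tilde B+\beta(I-H)Z(B-\tilde B)+\beta H(L-Z)\tilde B.$$
The last two terms have Frobenius norm $o_P(1)$, by (2) and the preceding bound, so we may drop them.

With probability tending to one, $\sqrt\lambda(\beta\tilde B)^{-1}$ is a contraction. Multiply by it on the right, add noise to restore identity covariance, and divide by $\sqrt\lambda$. The rows are the required markers. ∎

### S3 Proof of Theorem 3.3

By adding noise we may assume equality in (1). For $t\in[0,1]$ put
$$\Lambda_t=(1-t^2)M\Pi M+2(1-t)M+\delta(1+\|M\|)(1-t/2)I,$$
$$\Gamma=\Lambda_t^{-1},\qquad P^{ac}=\rho+t\tau M_{ac}.$$
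Then $\|\Gamma\|\le2/\delta$. Let $f=f_t(A,x)$ be the joint density of independent variables $A_{ij}\sim\mathrm{Bernoulli}(P^{z_iz_j})$, $i<j$, and $x_i\sim\mathcal N(z_i,\Gamma)$.

We can sample $f_0$ from the input, and the graph marginal of $f_1$ is the target. We construct a Markov evolution that follows $f_t$. Its coefficients must be *label-free*, that is, depend only on $t,A,x$ and the known parameters.

**Step 1: the edges.** Put $R=D^{-1/4}$ and $\kappa=1+Rt$. At rate $R$, redraw $A_{ij}$ with success probability
$$\tilde P_{ij}=\rho+(\tau\kappa/R)\,x_i^\top Mx_j.$$
We clip this to $[0,1]$ in Step 4. Let $\mathcal J$ be the forward operator of these jumps, and write
$$w_{ij}^{ac}=\frac{\tau(A_{ij}-P^{ac})}{P^{ac}(1-P^{ac})},\qquad h_{ij}^{ac}=x_i^\top Mx_j-M_{ac},\qquad\tilde\partial_{ia}=(\Gamma\nabla_{x_i})_a.$$
Suppose the pair $\{i,j\}$ has labels $a,c$. It contributes $w^{ac}_{ij}M_{ac}f$ to $\partial_tf$. Since $R(\tilde P_{ij}-P^{ac})=\tau(M_{ac}+\kappa h_{ij}^{ac})$, it contributes $w^{ac}_{ij}(M_{ac}+\kappa h^{ac}_{ij})f$ to $\mathcal Jf$. The heat equation for the Gaussian factors now gives
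$$\partial_tf-\mathcal Jf=-\frac12\sum_{i,a,b}\dot\Lambda_{ab}\tilde\partial_{ia}\tilde\partial_{ib}f-\kappa\sum_{i<j}\sum_{a,c}w_{ij}^{ac}h_{ij}^{ac}z_{ia}z_{jc}f.\tag{4}$$

Let $W_{ij}=(A_{ij}-\rho)/\sqrt D$ and $W_{ii}=0$. Since $\tau/(\rho(1-\rho))=D^{-1/2}$, we have $w_{ij}^{ac}=W_{ij}-m_{ij}^{ac}$, where
$$m_{ij}^{ac}=\frac{tM_{ac}}n+\varepsilon_{ac}\Big(\frac{tM_{ac}}n-W_{ij}\Big),\qquad\varepsilon_{ac}=\frac{\rho(1-\rho)}{P^{ac}(1-P^{ac})}-1=\tilde O(D^{-1/2}).\tag{5}$$

**Step 2: eliminating the labels.** Write $\equiv$ for equality up to a drift term $\nabla\cdot(bf)$, where $b$ is label-free and polynomial in $x$.

We have $z_{ia}f=(x_{ia}+\tilde\partial_{ia})f$. For a label-free polynomial $\phi$, put $E_{ia}\phi=x_{ia}\phi-\tilde\partial_{ia}\phi$. Then $\phi z_{ia}f=(E_{ia}\phi)f+\tilde\partial_{ia}(\phi f)$. Applying this once and twice, with $i=j$ allowed, gives
$$\phi z_{ia}f\equiv(E_{ia}\phi)f,\qquad\phi z_{ia}z_{jc}f\equiv(E_{jc}E_{ia}\phi)f+\tilde\partial_{ia}\tilde\partial_{jc}(\phi f).\tag{6}$$
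We use three consequences. First, for $i\ne j$,
$$(x_i^\top Mx_j-z_i^\top Mz_j)f\equiv-\sum_{a,c}M_{ac}\tilde\partial_{ia}\tilde\partial_{jc}f.\tag{7}$$

Second, let $U_i^{ab}=x_{ia}x_{ib}-\Gamma_{ab}-\delta_{ab}x_{ia}$, where $\delta_{ab}$ is the Kronecker symbol. The relation $z_{ia}z_{ib}=\delta_{ab}z_{ia}$ shows that $\mathbb EU_i^{ab}=0$. Combined with (6), it shows that
$$\phi U_i^{ab}f\equiv-\tilde\partial_{ia}\tilde\partial_{ib}(\phi f)\quad\text{if $\phi$ does not depend on $x_i$.}\tag{8}$$

Third, put $V_j^{cb}=M_{bc}x_{jc}+\frac12\sum_eM_{be}U_j^{ce}$. Since $E_{ia}x_{ib}=U_i^{ab}+\delta_{ab}x_{ia}$, we have for $i\ne j$
$$E_{jc}E_{ia}h_{ij}^{ac}=\sum_b\big(U_i^{ab}V_j^{cb}+U_j^{cb}V_i^{ab}\big).$$
Hence (6) and (8) give
$$h_{ij}^{ac}z_{ia}z_{jc}f\equiv\tilde\partial_{ia}\tilde\partial_{jc}(h_{ij}^{ac}f)-\sum_b\Big[\tilde\partial_{ia}\tilde\partial_{ib}(V_j^{cb}f)+\tilde\partial_{jc}\tilde\partial_{jb}(V_i^{ab}f)\Big].\tag{9}$$

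In (4), apply (7) to the part containing $W$ and (9) to the part containing $m$. We obtain the exact identity $\partial_tf=(\mathcal J+\mathcal D)f$. Here $\mathcal D$ is a label-free Fokker–Planck operator, whose diffusion matrix is not yet known to be positive.

We add one more label-free operator. With a bullet denoting summation over cells, let
$$\mathcal Kf=\frac{\kappa t}{2n}\sum_{a,c}M_{ac}^2\,\tilde\partial_{\bullet a}\big[(\tilde\partial_{\bullet c}+x_{\bullet c}-\hat N_c)f\big].$$
For $f=f_t$, the bracket equals $(N_c-\hat N_c)f$. Also $\tilde\partial_\bullet f=-(x_\bullet-N)f$, and $x_\bullet-N\sim\mathcal N(0,n\Gamma)$. Thus
$$\|\mathcal Kf\|_1\le C_\delta\,|(M\circ M)(N-\hat N)|/\sqrt n.\tag{10}$$

**Step 3: positivity.** The second-order part of $\mathcal D+\mathcal K$ is $\sum\tilde\partial_{ia}\tilde\partial_{jc}(\mathsf C_{ia,jc}f)$. The symmetric matrix $\mathsf C$ has the quadratic form
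$$\begin{aligned}u^\top\mathsf Cu={}&\sum_iu_i^\top\Big(tM\Pi M+M+\frac\delta4(1+\|M\|)I\Big)u_i+\frac\kappa2\sum_{i,j}W_{ij}\,u_i^\top Mu_j\\&+\frac\kappa2\sum_{i\ne j}\sum_{a,c}m_{ij}^{ac}h_{ij}^{ac}u_{ia}u_{jc}+\frac{\kappa t}{2n}u_\bullet^\top(M\circ M)u_\bullet\\&-\kappa\sum_{i\ne j}\sum_{a,b,c}m_{ij}^{ac}V_j^{cb}u_{ia}u_{ib}.\end{aligned}\tag{11}$$
Under $f_t$, the following bounds hold with overwhelming probability, with constants uniform in $t$:

- $\max_i|x_i|=\tilde O(1)$, by Gaussian tails.
- $\|W-\mathbb EW\|\le2+\delta/8$, by Theorem 2.2.
- $\max_i|\sum_jW_{ij}V_j^{cb}|=\tilde O(1)$, by Bernstein's inequality given $x$.
- $n^{-1}\sum_{j\ne i}V_j^{cb}=M_{bc}\Pi_{cc}+\tilde O(n^{-1/3})$ for all $i$, because the $V_j^{cb}$ are independent quadratic polynomials in Gaussians with means $M_{bc}z_{jc}$.

On this event we may replace $m_{ij}^{ac}$ by $tM_{ac}/n$ in (11), at cost $\tilde O(D^{-1/2})|u|^2$. For the last line, use (5) and the third bound. For the middle line, note that $h^{ac}_{ij}$ is a sum of boundedly many products $\phi(x_i)\phi'(x_j)$ with factors of size $\tilde O(1)$, and that $\|W\|=\tilde O(1)$.

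After this replacement the last line is $-t\sum_iu_i^\top M\Pi Mu_i+o(|u|^2)$, provided $C_0$ is large. In the middle line, restoring the terms $i=j$ costs $\tilde O(1/n)|u|^2$. The terms in $M\circ M$ then cancel, which leaves
$$\frac{\kappa t}{2n}\sum_{i,j}(x_i^\top Mx_j)(u_i^\top Mu_j).$$
This is nonnegative, since it is an inner product of two positive semidefinite matrices.

Finally, $\mathbb EW$ differs from $tZMZ^\top/n\succeq0$ by $\tilde O(1/n)$ in norm. The term containing $W$ in the first line is therefore at least
$$-\sum_iu_i^\top Mu_i-\big(\delta\|M\|/16+o(1)\big)|u|^2.$$
Adding these estimates gives $\mathsf C\succeq(\delta/4-o(1))I$. On the same event, $|\tilde P_{ij}-\rho|=\rho(1-\rho)\,\tilde O(D^{-1/4})$. Hence the open set
$$\mathcal G=\{\,|x|<n,\ \ \mathsf C\succ(\delta/8)I,\ \ 0<\tilde P_{ij}<1\text{ for all }i<j\,\}$$
has overwhelming probability.

**Step 4: a finite algorithm.** Clip $\tilde P_{ij}$ to $[0,1]$. Let $\chi$ be a smooth cutoff equal to one for $|x|\le n$ and zero for $|x|\ge2n$. Let $\psi$ be smooth, zero below $\delta/16$, and equal to the square root above $\delta/8$. Put $S=\chi\,(I\otimes\Gamma)\psi(\mathsf C)$, and let $b$ be $\chi$ times the drift of $\mathcal D+\mathcal K$.

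The functions $S$ and $b$, and their first four derivatives in $x$, are bounded by $n^{O(1)}$. For $\psi(\mathsf C)$ this follows by cutting off $\psi$ beyond the spectrum and using Fourier inversion.

Let $\mathcal L$ be the forward operator with the clipped jumps, drift $b$, and second-order part $\nabla^2:(SS^\top f)$. It agrees with $\mathcal J+\mathcal D+\mathcal K$ on $\mathcal G$. Off $\mathcal G$, both $|\mathcal Lf|$ and $|\partial_tf|$ are at most $(n+|x|)^{O(1)}f$. By Cauchy–Schwarz,
$$\|\partial_tf-\mathcal Lf\|_1\le\|\mathcal Kf\|_1+O(1/n).\tag{12}$$

Use time steps of length $\vartheta$. In each step, first add $v(x)=\vartheta b+\sqrt{2\vartheta}\,S\xi$ to $x$, where $\xi$ has independent uniform signs. Then redraw each pair with probability $R\vartheta$.

If $\vartheta$ is a sufficiently small inverse power of $n$, then $x\mapsto x+av(x)$ is a diffeomorphism for $0\le a\le1$. Expand the image of $f$ in $a$. At $a=1$ we get
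$$f-\nabla\cdot(vf)+\tfrac12\nabla^2:(vv^\top f),$$
with $L^1$ remainder $n^{O(1)}\vartheta^{3/2}$. The redrawing step acts as $I+\vartheta\mathcal J+O(n^4\vartheta^2)$ on $L^1$, where $\mathcal J$ now denotes the clipped operator. Averaging over $\xi$, one full step sends $f_t$ to $f_t+\vartheta\mathcal Lf_t$, up to $n^{O(1)}\vartheta^{3/2}$ in $L^1$.

We also have $\|\partial_t^2f\|_1\le n^{O(1)}$. Markov kernels contract $L^1$, so the errors of the $1/\vartheta$ steps add. Take $\vartheta=n^{-C}$ with $C$ large. Then (10) and (12) give the stated bound. ∎

### S4 Proof of Theorem 3.4

Put $\gamma=\log(p/q)$ and $k_*=\log n/\log(\log n/(np))$. In R2,
$$T=\frac{K-1}{2K}\,\frac{\gamma^2k_*^2}{\log n},\qquad np\ll T\ll k_*\ll\log n,\qquad k_*\log\frac{k_*}{np}\sim\log n.\tag{13}$$

**Step 1: copies.** A *$\beta$-copy* of a label equals that label with probability $\beta$, and is otherwise uniform on the $K$ labels.

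Suppose laws $P_1,\dots,P_K$, with average $\bar P$, satisfy $P_a\le RP_b$ for all $a,b$. If
$$(1-\beta)R\le1,\tag{14}$$
then a $\beta$-copy of $a$ can be converted exactly into a sample from $P_a$. Indeed, on seeing $b$, we sample from the probability law $(P_b-(1-\beta)\bar P)/\beta$.

Let $p'=-\log(1-p)$, $q'=-\log(1-q)$, $\omega=p'+(K-1)q'$ and $\theta=(p'-q')/\omega$. If $\alpha\alpha'=\theta$, then independent $\alpha$- and $\alpha'$-copies agree with probability $p'/\omega$ for equal labels and $q'/\omega$ for different labels.

The largest likelihood ratio of a $\theta$-copy is $p'/q'$. We can therefore fix $\alpha'<1$ so close to one that $\alpha=\theta/\alpha'<1$ and an $\alpha$-copy has log likelihood ratios at most $\gamma':=(1+\epsilon/10)\gamma$.

Split and rescale the markers to obtain $y_i=\sqrt\lambda\,z_i+g_i$, with $\lambda=(1+\epsilon/2)T$, and an independent set of markers of precision $(\epsilon T/2)I$.

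**Step 2: accurate copies.** In the second set, the index of the largest coordinate is a $\beta$-copy with $1-\beta\le Ke^{-\epsilon T/8}$. Let $u=\lceil e^2n\omega\rceil+2$. A list of $u$ independent $\alpha'$-copies has likelihood ratios at most $e^{O(np)}$. By (13) and (14), we can generate such a list exactly for every cell.

**Step 3: half-edges.** Let $\Delta_i$ be the gap between the two largest coordinates of $y_i$. Its law is continuous and does not depend on $z_i$. Let $k_i$ be the nondecreasing function of $\Delta_i$ that has the Poisson law with mean $m=2n\omega$.

Put $k_{\max}=(1+\epsilon/10)k_*$ and $t_k=(k\gamma'+\log K)/\sqrt\lambda$. We claim that, for large $n$,
$$\mathbb P(\Delta_i\ge t_k)\ge\mathbb P(k_i\ge k),\qquad1\le k\le k_{\max}.\tag{15}$$

If $t_k\le\sqrt\lambda/2$, then $\mathbb P(\Delta_i<t_k)\le Ke^{-\lambda/16}\le e^{-m}=\mathbb P(k_i=0)$, which proves (15).

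Otherwise $t_k\to\infty$ and $k\ge c\lambda\gg m$. The gap is at least $t_k$ whenever $g_i$ lies within distance one of $(t_k+2)(z_i-\mathbf 1/K)$. Hence
$$-\log\mathbb P(\Delta_i\ge t_k)\le(1+o(1))\frac{K-1}{2K}t_k^2=(1+o(1))\frac{(1+\epsilon/10)^2}{1+\epsilon/2}\,\frac{k^2\log n}{k_*^2}.$$
On the other hand, $-\log\mathbb P(k_i\ge k)\ge k\log(k/(em))$. The function $k^{-1}\log(k/(em))$ decreases in this range, so it suffices to compare the two bounds at $k_{\max}$. There the comparison follows from (13) and $(1+\epsilon/10)^3<1+\epsilon/2$. This proves (15).

By monotonicity, $k_i=k$ implies $\Delta_i\ge t_k$ almost surely, for $1\le k\le k_{\max}$. Given $k_i=k$, symmetry shows that the index of the largest coordinate of $y_i$ is a $\beta$-copy. Its likelihood ratio is at least $e^{\sqrt\lambda\,t_k}$, so
$$1-\beta\le Ke^{-\sqrt\lambda\,t_k}=e^{-k\gamma'}.$$
By (14), it yields $k$ independent $\alpha$-copies. Also $\mathbb P(k_i>k_{\max})\le n^{-1-\epsilon/10+o(1)}$.

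Up to total variation $o(1)$, the cells now have independent Poisson$(m)$ numbers of half-edges. Each half-edge carries an independent $\alpha$-copy of the label of its cell.

**Step 4: the graph.** Order all half-edges uniformly at random. Given their total number, their owners are independent and uniform. Pair consecutive half-edges to form an independent Poisson$(n^2\omega/2)$ number of edges. The supply suffices with probability tending to one. After loops are deleted, the pairs of cells have independent Poisson$(\omega)$ multiplicities, up to total variation $o(1)$.

The probability that some set of $j$ cells spans more than $uj$ edges, for some $j$, is at most
$$\sum_{j=1}^n\Big(\frac{en}j\Big)^j\Big(\frac{ej\omega}{2u}\Big)^{uj}\le\sum_{j=1}^n\Big(\frac j{4en}\Big)^j=o(1).$$
By Hall's theorem, we can therefore assign each edge to one of its endpoints so that no cell receives more than $u$ edges. Compute such an assignment from the multigraph alone.

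For each edge, compare an unused $\alpha'$-copy at its assigned endpoint with the $\alpha$-copy on its other half-edge. Keep the edge if they agree. Given the multigraph, these decisions are independent, with probabilities $p'/\omega$ or $q'/\omega$. The retained multiplicities are thus independent Poisson$(p')$ or Poisson$(q')$ variables. Merging parallel edges gives $\mathrm{SBM}_z(p,q)$.

Each use of (14) involves $n^{o(1)}$ outcomes, so the running time is polynomial. ∎

### S5 Proof of Theorem 3.1

In both regimes $T\to\infty$. Proposition 3.2 gives markers of precision $(1+\epsilon/2)TI$. Renaming the classes does not change the target law. In R2, Theorem 3.4 completes the proof.

In R1 with $T=4\log n$, the largest coordinate gives a wrong label with probability at most $Kn^{-1-\epsilon/2}$ per cell. We recover all labels and sample the graph.

Otherwise $T=\nu^2<4\log n$. Split off markers of precision $(\epsilon/4)\nu^2I$ and apply Lemma S1 with $\Delta=0$. The estimate $\hat N=\sum_iL_i$ satisfies $|\hat N-N|=O_P(\sqrt n\,e^{-c\nu^2})$, and it is independent of the remaining markers.

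Apply Theorem 3.3 to those markers, with $\rho=q$, $M=\sqrt K\nu I$ and $\delta=1$. By A1, the right side of (1) is $(1+o_P(1))\nu^2I$. The available precision is $(1+\epsilon/4)\nu^2I$, so (1) holds with probability tending to one. The conditional error is $O_P(\nu^2e^{-c\nu^2})+O(1/n)$. It is bounded by one, so its expectation tends to zero. ∎

### S6 Proof of Theorem 3.5

Shrinking the data and adding noise lowers the separation. We may therefore assume $r^2=(1-\epsilon)T$.

Let the labels be independent and uniform. Choose the means as follows.

- If $d\le n$, take $\Theta=\sqrt s\,(I_K,0)$ and $\bar r^2=s=(1+o(1))r^2$.
- If $d>n$, take independent rows $\theta_a\sim\mathcal N(0,(s'/d)I)$, with $s'=(1+\eta)s$, and put $\bar r^2=s'^2/(s'+Kd/n)$.

For a small fixed $\eta>0$, A1 and A2 hold with probability tending to one, and
$$(1-\epsilon)T\le\bar r^2\le(1-\epsilon/2)T.$$

Let $\mathbb P$ be the resulting law with $A=\Phi(X)$. Let $\mathbb Q$ have the same labels and $A\sim\mathrm{SBM}_z(p,q)$. It suffices to find an event in $(z,A)$ whose probability tends to one under $\mathbb Q$ and to zero under $\mathbb P$.

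Write $\ell_i(a)=\mathbb P(z_i=a\mid X,z_{-i})$. The odds against the true label are $o_i=\sum_{b\ne z_i}\ell_i(b)/\ell_i(z_i)$.

**Lemma S2.** Let a set $S$ of cells and guesses $(\zeta_i)_{i\in S}$ be functions of $(A,z)$. Suppose that changing the label of any one cell of $S$ changes neither $S$ nor $\zeta$. Then, for $R>0$,
$$\mathbb P\Big(z_S=\zeta,\ \sum_{i\in S}o_i\ge R\Big)\le1/R.$$

*Proof.* Condition on $(X,A)$. The posterior of $z$ depends only on $X$. Given a labelling with $z_S=\zeta$, change one label $z_i$, $i\in S$, to $b\ne z_i$. This multiplies the posterior by $\ell_i(b)/\ell_i(z_i)$. The new labelling determines $S$ and $\zeta$, and then determines $i$ as the unique disagreement. So distinct triples $(z,i,b)$ give distinct labellings. Summing their posteriors gives $\mathbb E[\mathbf 1\{z_S=\zeta\}\sum_{i\in S}o_i]\le1$, and Markov's inequality finishes the proof. ∎

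**Lemma S3.** Fix $c>0$ and a deterministic set $S$ with $|S|\le n^{1-c}$. There are independent vectors $g_i\sim\mathcal N(0,I_K)$, independent of $z$, such that with probability $1-o(1/n)$,
$$\log\frac{\ell_i(b)}{\ell_i(z_i)}=-\bar r^2+\bar r(g_{ib}-g_{iz_i})+o(\bar r^2+\bar r|g_i|)$$
for all $i\in S$ and $b\ne z_i$. The error terms are uniform in $S$.

*Proof.* For $d\le n$ the formula is exact. Let $d>n$, and condition on labels with $N_a=n/K+\tilde O(\sqrt n)$. All estimates below hold with overwhelming probability.

Given the rows of $X$ in a set $I$, the mean $\theta_a$ has law $\mathcal N(m_a^I,v_a^II_d)$. Here $v_a^I=(N_a^I+d/s')^{-1}$, and $N_a^I$ counts the cells of type $a$ in $I$. The $m_a^I$ are independent, with laws $\mathcal N(0,(s'/d-v_a^I)I_d)$.

We use $I=S^c$ and $I=[n]\setminus\{i\}$, writing $-i$ for the latter. All the variances $v$ that occur are comparable. They satisfy $v=O(1/n)$ and $dv^2\le s'v=O(\bar r^2/n)$. Consequently
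$$\langle m_a^{S^c},m_b^{S^c}\rangle=\bar r^2(\delta_{ab}+o(1)),\qquad\sqrt d\,|v_a^{-i}-v_b^{-i}|=\tilde O(1/n).$$
The increment $m_a^{-i}-m_a^{S^c}$ is centered Gaussian with covariance $(v_a^{S^c}-v_a^{-i})I_d$. Its squared norm is therefore $O(d|S|v^2)=\tilde O(n^{-c})$.

Now $\ell_i(b)$ is proportional to the density of $\mathcal N(m_b^{-i},(1+v_b^{-i})I_d)$ at $X_i$. With $a=z_i$, write $X_i=m_a^{-i}+\sqrt{1+v_a^{-i}}\,\xi_i$, where $\xi_i$ is standard normal and independent of the other rows. Since $|\xi_i|^2=d+\tilde O(\sqrt d)$, the unequal variances contribute $o(1)$ to the log ratio. The increments also contribute $o(1)$. Hence the log ratio equals
$$-\tfrac12|m_a^{S^c}-m_b^{S^c}|^2+\langle\xi_i,m_b^{S^c}-m_a^{S^c}\rangle+o(1).$$

Next, $\sqrt{1+v_a^{-i}}\,\xi_i=G_i+(\theta_a-m_a^{-i})$. The last term has covariance $v_a^{-i}I_d$ and is independent of the rows other than $i$. We may thus replace $\xi_i$ by the noise row $G_i$, at cost $o(1)$.

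The rows $G_i$, $i\in S$, are independent of each other and of the $m_b^{S^c}$. Take $g_i$ to be the coordinates of $G_i$ along the symmetric orthonormalization of the $m_b^{S^c}$. ∎

**Regime R1.** Fix a set $S$ of size $\lceil\exp((1-\epsilon/4)T/4)\rceil\le2n^{1-\epsilon/4}$. For $i\in S$, let $\zeta_i$ be the class of $S^c$ to which $i$ has the highest edge density. Then $S$ and $\zeta$ satisfy the hypothesis of Lemma S2.

Under $\mathbb Q$, the probability that $\zeta_i\ne z_i$ decreases in $p$. To bound it we may thus assume $\nu^2=T$, which gives $p-q=o(q(1-q))$. The difference between the density to the correct class and that to another class has mean $p-q$ and variance $(2+o(1))Kq(1-q)/n$. Given labels satisfying A1, Bernstein's inequality bounds the error probability by $Ke^{-(1-o(1))T/4}$. Hence $\mathbb Q(z_S=\zeta)\to1$.

Under $\mathbb P$, apply Lemma S3 and pick one label $b_i\ne z_i$ for each $i\in S$. Then
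$$\max_{i\in S}(g_{ib_i}-g_{iz_i})=(2+o_P(1))\sqrt{\log|S|}=(1+o_P(1))\sqrt{(1-\epsilon/4)T}.$$
This exceeds $\bar r$ by a constant factor greater than one, while $\max_{i\in S}|g_i|=O_P(\bar r)$. So $\max_{i\in S}o_i\to\infty$ in probability. Lemma S2 gives $\mathbb P(z_S=\zeta)\to0$.

**Regime R2.** Use $\gamma$ and $k_*$ from (13), and put
$$k=\lfloor(1-\epsilon/10)k_*\rfloor,\qquad m=\lceil e^{(1-\epsilon/7)\gamma k_*}\rceil=n^{o(1)}.$$
Call a node a *hub* if it has degree $k$, no neighbor has degree $k$, and all its neighbors have label 1. Let $S$ consist of the first $m$ hubs, or all of them if there are fewer, and put $\zeta_i=1$.

A hub is adjacent to no node of degree $k$, so changing its label does not change the set of hubs. Thus Lemma S2 applies. We use the event
$$\mathcal E=\{|S|=m,\ z_S=\zeta\}.$$

*Under $\mathbb Q$.* Condition on labels satisfying A1, and fix a set $I$ of $\lceil n^{1-\epsilon/20}\rceil$ nodes. Call $i\in I$ a candidate if it has exactly $k$ neighbors in $I^c$, all of label 1. These events are independent. By (13), each has probability $n^{-1+\epsilon/10+o(1)}$. The number of candidates therefore concentrates at its mean, which is $n^{\epsilon/20+o(1)}$.

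Given that $i$ is a candidate, it fails to be a hub with probability at most
$$|I|p+k\,\Pr\big(\mathrm{Bin}(n,p)\ge k-1\big)=o(1).$$
By Markov's inequality, $\mathbb Q(|S|=m)\to1$.

Now remove the conditioning on the labels. The event $\{i\in S\}$ depends only on $(A,z_{-i})$. On this event, Bayes' rule gives
$$\mathbb Q(z_i\ne1\mid A,z_{-i})\le K\Big(\frac qp\Big)^k\Big(\frac{1-q}{1-p}\Big)^n=e^{-(1-\epsilon/10+o(1))\gamma k_*}.$$
The right side is $o(1/m)$. The expected number of wrong guesses in $S$ thus tends to zero, and $\mathbb Q(\mathcal E)\to1$.

*Under $\mathbb P$.* Apply Lemma S3 to every singleton. For each $i$,
$$\min_{b\ne z_i}(g_{iz_i}-g_{ib})\le g_{iz_i}-\frac1{K-1}\sum_{b\ne z_i}g_{ib},$$
and the right side is $\mathcal N(0,K/(K-1))$. By a union bound, with probability tending to one it is at most $\sqrt{2K\log n/(K-1)}$ for all $i$, and $\max_i|g_i|=O(\sqrt{\log n})$. Since $\bar r=o(\sqrt{\log n})$, we obtain
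$$\min_io_i\ge\exp\Big(-(1+o(1))\,\bar r\sqrt{\tfrac{2K\log n}{K-1}}\Big)\ge e^{-(1-\epsilon/5)\gamma k_*}.$$
The last inequality uses (13) and $\bar r^2\le(1-\epsilon/2)T$.

When this bound holds and $|S|=m$, we have $\sum_{i\in S}o_i\ge e^{2\epsilon\gamma k_*/35}\to\infty$. Lemma S2 gives $\mathbb P(\mathcal E)\to0$. ∎

## References

1. Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276.
2. Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.
3. Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.
4. Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.
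5. Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.
6. Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory* 67.
7. Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference* 6.
8. Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
9. Hsu, D. and Kakade, S. (2013). Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *Innovations in Theoretical Computer Science*.
10. Jha, C., Li, M. and Barnett, I. (2025). Multiple hypothesis testing to estimate the number of communities in stochastic block models. arXiv:2507.15471.
11. Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Inventiones Mathematicae* 214.
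12. Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43.
13. Li, S. and Schramm, T. (2023). Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
14. Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
15. Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
16. Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162.
17. Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50.
18. Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *International Conference on Learning Representations*.
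19. Zhang, A. and Zhou, H. (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44.
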